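# U-Statistic Reduction: A Short Proof of Higher-Order Accurate Risk Control, with a Sharper Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Xia and Zhang (2023) gave an Edgeworth expansion for a studentized non-degenerate U-statistic computed from about $n^\alpha$ kernel evaluations, $1<\alpha\le2$, with error $O(n^{-\alpha/2}\log^{1/2}n)$. We give a short, self-contained proof. Up to a negligible error, the studentized statistic is itself a sum of terms that each involve few observations. A one-paragraph induction bounds all cumulants of such a sum, so only three cumulants need computing. The argument covers the same designs and the same range of $\alpha$, for both the population and the empirical expansion. It also yields a closed-form expansion with the smaller error $O(n^{-1}+n^{1/2-\alpha})$. We make the tacit moment condition explicit, correct three slips in the printed formulas, and show that each correction is necessary.

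## 1 Introduction

### 1.1 Background: incomplete U-statistics

Let $X_1,\ldots,X_n$ be i.i.d., and let $h$ be a symmetric kernel of fixed degree $r\ge2$ with mean $\mu$. A *design* $\mathcal J$ is a list of $r$-subsets of $[1:n]$, with repetitions allowed. Writing $X_I=(X_i)_{i\in I}$, the *incomplete U-statistic* (Blom, 1976) is
$$U_J:=|\mathcal J|^{-1}\sum_{I\in\mathcal J}h(X_I),\qquad |\mathcal J|\asymp n^\alpha .$$
The accuracy of tests and confidence intervals for $\mu$ depends on how well we can approximate the distribution of the studentized $U_J$. Theorem 2.1 of Shao, Xia and Zhang (2023), hereafter SXZ, provides a higher-order approximation for general designs. It is the main result of that paper and the subject of this one.

### 1.2 Technical challenge: why linearization is costly

The classical approach treats a U-statistic as a perturbation of its linear part (Callaert and Janssen, 1978; Bickel, Götze and van Zwet, 1986). After reduction, the nonlinear part has relative variance of order $n^{1-\alpha}$, which can decay very slowly.

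SXZ expand the variance estimator and split the statistic into linear, nonlinear and cross terms. Their formula then has one combinatorial correction for each relevant power of $n^{1-\alpha}$, and the number of corrections diverges as $\alpha\downarrow1$. We know of no other proof of their theorem. Miglioli and Awan (2025) study deterministic designs through dependency graphs, but obtain first-order (Berry–Esseen) bounds.

### 1.3 Our contributions

Call a random variable a *balanced average* if it is a sum of terms that each involve boundedly many observations, and each observation carries total weight $O(1/n)$. Balanced averages are closed under multiplication. Both $U_J$ and its variance estimator are of this kind. Hence a Taylor polynomial of the *studentized* statistic is $\sqrt n$ times a balanced average, and its cumulants obey the same bounds as those of a normalized i.i.d. sum.

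The proof then runs like the textbook proof for i.i.d. sums. It needs no stochastic expansion of the variance estimator, and its length does not depend on $\alpha$. The growing list of corrections turns out to be the Taylor series of a single normal distribution function. For bounded kernels, the only analytic tools are Cauchy's estimate and Fourier inversion.

Several ingredients are known, and we prove the versions we need.

- Lemma A.1(b) is the counting argument of Janson (1988). Bounds uniform in the order of the cumulant are due to Féray, Méliot and Nikeghbali (2013).
- Lemma A.2 is a weighted variant, with cruder constants, of a theorem of Barvinok (2024), who also argues by induction with frozen coordinates.
- The closest method is that of Isaev (2025). He controls cumulant series under a similar weighted condition and uses the same product of decompositions. He derives an Edgeworth expansion for triangle counts and notes that Berry–Esseen bounds for incomplete U-statistics follow.
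- Replacing a statistic by a Taylor polynomial is the delta method of Bhattacharya and Ghosh (1978).
- For unbounded kernels we add truncation, as in Janisch and Lehéricy (2022), and the conditioning device of the two classical papers cited in Section 1.2.

Our contribution is to apply the cumulant bound to the studentized statistic as a whole, which gives both the short proof and the sharper rate.

## 2 Reduction of non-degenerate U-statistics

### 2.1 Method and theory for general designs

Let $g_k$ be the $k$th Hoeffding projection of $h$. Thus $h(X_I)=\mu+\sum_{\emptyset\ne K\subseteq I}g_{|K|}(X_K)$, and $g_k$ integrates to zero in each argument. Set
$$\xi_k^2:=\operatorname{Var}g_k(X_{[1:k]}),\qquad \nu_1:=\mathbb E[g_1^3(X_1)],\qquad \nu_2:=\mathbb E[g_1(X_1)g_1(X_2)g_2(X_1,X_2)].$$
For nonempty $I$, let $a_I$ count the members of $\mathcal J$ that contain $I$, and put $w_I:=a_I/(\sum_ia_i^2)^{1/2}$. We omit braces in subscripts, as in $a_i$ and $w_{ij}$. The first two assumptions are those of SXZ for $\alpha\in(1,2]$.

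**Assumption 1.** The design is independent of the data.

**Assumption 2.** Uniformly in $i$, $a_i\asymp n^{\alpha-1}$. Uniformly over $|I|\ge2$, $a_I=O(1)$, except that $a_I=O(\log n)$ is allowed when $|I|=\alpha=2$. For $k\in[2:r]$, $\sum_{|I|=k}a_I^2\asymp n^\alpha$.

**Assumption 3.** All moments of $h(X_{[1:r]})$ are finite.

SXZ list no integrability condition, but one is implicit: their formula contains third moments, and they use Bernstein-type tail bounds. Assumption 3 admits all bounded, sub-Gaussian and sub-exponential kernels.

By Assumption 1, we condition on the design throughout. Constants may depend on $\alpha$, $h$, the law of $X_1$ and the constants in Assumption 2, and $n$ is large. We write $B_n=\widetilde O_p(b_n)$ if $\mathbb P(|B_n|>Cb_n)=O(n^{-1})$ for some constant $C$.

Next we describe the estimators. Read indices modulo $n$ and let $h_{i,d}:=h(X_i,X_{i+d},\ldots,X_{i+(r-1)d})$. For $k\in[0:r]$, let $P_k$ be the average of $h_{i,d}\,h_{i+(r-k)d,d}$ over $i\in[1:n]$ and $1\le d\le n^{\alpha-1}$. We omit the $O(1)$ values of $d$ for which $0,d,\ldots,(2r-1)d$ are not distinct modulo $n$. These occur only when $\alpha=2$. (If $h$ also has moments at repeated arguments, keeping them moves $P_k$ by $O(1/n)$ in every $L^p$, which our estimates absorb.)

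The two factors in $P_k$ share $k$ observations, so
$$\mathbb EP_k=\mu^2+\sum_{j=1}^k\binom kj\xi_j^2. \tag{1}$$
Define $\tilde\xi_k^2:=P_k-P_0-\sum_{j=1}^{k-1}\binom kj\tilde\xi_j^2$ and
$$\begin{aligned}
\tilde\nu_1&:=\frac1n\sum_ih_{i,1}\,h(X_i,X_{[i+r:i+2r-2]})\,h(X_i,X_{[i+2r-1:i+3r-3]})-U_JP_0-3U_J\tilde\xi_1^2,\\
\tilde\nu_2&:=\frac1n\sum_ih_{i-r+1,1}\,h_{i,1}\,h_{i+r-1,1}-U_JP_0-2U_J\tilde\xi_1^2 .
\end{aligned}\tag{2}$$
Here $U_JP_0$ serves as the estimate of $\mu^3$. The studentized statistic is
$$T_J:=\frac{U_J-\mu}{|\mathcal J|^{-1}(\sum_ia_i^2)^{1/2}\,\tilde\xi_1}.$$
Any statistic may be defined arbitrarily when a variance estimate in it is not positive.

As in SXZ, an independent smoother $\delta\sim N(0,\sigma^2)$ replaces Cramér's condition. Let $F$ be the distribution function of $T_J+\delta$ given the design. Its expansion involves three numbers:
$$v:=\sum_{|I|\ge2}\frac{w_I^2\xi_{|I|}^2}{\xi_1^2},\qquad
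\eta:=\frac{\nu_1+2(r-1)\nu_2}{n\,\xi_1^3}\sum_iw_i,\qquad
\lambda:=\frac{\nu_1\sum_iw_i^3+6\nu_2\sum_{i<j}w_iw_jw_{ij}}{\xi_1^3}.$$
With $\Gamma(u):=\eta u^2/2-\lambda(u^2-1)/6$, the *closed form* is
$$G^\circ(u):=\Phi\Big(\frac u{\sqrt{1+v+\sigma^2}}\Big)+\phi(u)\Gamma(u).$$

Let $v_\ell$ be the sum of $\prod_{j=1}^\ell(w_{I_j}^2\xi_{|I_j|}^2/\xi_1^2)$ over ordered $\ell$-tuples of pairwise disjoint sets of size at least $2$. Let $H_k$ be the Hermite polynomials, defined by $\phi^{(k)}=(-1)^kH_k\phi$, and let $L:=\lfloor\alpha/\{2(\alpha-1)\}\rfloor$. The *series form* is
$$G(u):=\Phi(u)+\phi(u)\Big\{\Gamma(u)-\sum_{\ell=1}^L\frac{v_\ell}{2^\ell\ell!}H_{2\ell-1}(u)-\frac{\sigma^2u}2\Big\}.$$
The empirical versions $\widetilde G^\circ$ and $\widetilde G$ are obtained by plugging in $\tilde\xi_k^2$, $\tilde\nu_1$ and $\tilde\nu_2$. Finally, set
$$\epsilon_n:=n^{-1}+n^{1/2-\alpha}\le2n^{-\alpha/2}.$$

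**Theorem 2.1.** *Let $\alpha\in(1,2]$ and $\xi_1>0$, and let Assumptions 1–3 hold. There is a constant $C_0$ such that, whenever $C_0n^{-1}\log n\le\sigma^2\le n^{-1/2}$,*
$$\|F-G\|_\infty=O(n^{-\alpha/2}),\qquad\|F-\widetilde G\|_\infty=\widetilde O_p(n^{-\alpha/2}\log^{1/2}n),\tag{3}$$
$$\|F-G^\circ\|_\infty=O(\epsilon_n),\qquad\|F-\widetilde G^\circ\|_\infty=\widetilde O_p(\epsilon_n\log^{1/2}n).\tag{4}$$

The permitted range includes the choice of SXZ, namely $\sigma^2=C_\delta n^{-\alpha/2}\log n$ with $C_\delta$ large. So (3) is their theorem, with the corrections below and with no logarithm in the first bound.

### 2.2 Comparison with the printed statement

**Remark 2.1.** Our $G$ and $\widetilde G$ differ from equations (13)–(16) of SXZ in three places. By (3), undoing any one of these changes makes their stated bound false.

(a) *The term $\sigma^2u/2$ is absent there.* For their smoother, its effect on $G$ has exact order $n^{-\alpha/2}\log n$, which exceeds their error bound. When $\alpha<2$, one may instead take $\sigma^2=C_0n^{-1}\log n$ and omit the term.

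(b) *They have $(2\ell)!$ in place of $2^\ell\ell!$.* The two agree at $\ell=1$. At $\ell=2$ the discrepancy is $v_2H_3\phi/12$. Suppose $\alpha<4/3$ and $\xi_k>0$ for some $k\ge2$. Then (12) below gives $v_2\asymp n^{2-2\alpha}\gg n^{-\alpha/2}\log^{1/2}n$. The functions $H_k\phi$ are linearly independent, so no other discrepancy cancels this one or the one in (a).

(c) *Their estimator of $\nu_1$ lacks the term $-3U_J\tilde\xi_1^2$.* It therefore converges to $\nu_1+3\mu\xi_1^2$. If $\mu\ne0$, this moves $\widetilde G(0)$ by an amount of order $n^{-1/2}$.

These comparisons, and the description in Section 1.2, refer to the main text of the June 2023 version. We have not examined its supplement or the 2025 journal version.

## 3 Discussion

For $\alpha<2$ we have $\epsilon_n=o(n^{-\alpha/2})$, so the exponent $\alpha/2$ overstates the accuracy lost by reduction. By (4), the population error is $O(n^{-1})$ as soon as $\alpha\ge3/2$, whereas the bound of SXZ approaches this order only at $\alpha=2$. The closed form also avoids the sums over disjoint tuples. We have not tried to minimize the number of moments required.

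## Appendix A Cumulants of balanced averages

A sequence of real random variables $A=A_n$ is a **balanced average** if the following holds for some fixed $m$. We can write $A=\sum_IY_I$ over the nonempty $I\subseteq[1:n]$ with $|I|\le m$, where $Y_I$ is a function of $X_I$ and
$$\max_i\sum_{I\ni i}\|Y_I\|_p=O(n^{-1})\quad\text{for every }p<\infty.\tag{5}$$
Summing over $i$ gives $\sum_I\|Y_I\|_p=O(1)$. We call $A$ *bounded* if (5) also holds for the supremum norm.

**Lemma A.1.** *(a) A fixed polynomial in balanced averages is a balanced average, and it is bounded if they are.*

*(b) If $A_1,\ldots,A_k$ are balanced averages, the joint cumulant of $\sqrt nA_1,\ldots,\sqrt nA_k$ is $O(n^{1-k/2})$.*

*Proof.* (a) Constants, written as $c=\sum_ic/n$, and sums are immediate. In a product, assign $Y_IY'_K$ to $I\cup K$. By Hölder's inequality, the sum in (5) is then at most
$$\sum_{I\ni i}\|Y_I\|_{2p}\sum_K\|Y'_K\|_{2p}+\sum_I\|Y_I\|_{2p}\sum_{K\ni i}\|Y'_K\|_{2p}=O(n^{-1}).$$

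(b) Expand by multilinearity. The joint cumulant of $k$ terms is at most $C_k$ times the product of their $L^k$ norms. It vanishes if the terms split into two independent groups. So the index sets of a contributing tuple can be ordered so that each set after the first meets an earlier one. Sum over the sets from last to first. Each contributes $O(n^{-1})$, except the first, which contributes $O(1)$. The total is $n^{k/2}O(n^{1-k})$. ∎

The next lemma controls all cumulants at once. In it, conditioning means fixing some variables and integrating out the others.

**Lemma A.2.** *Let $S=\sum_aY_a$ be a finite sum, where $Y_a$ is a bounded complex function of $X_{I_a}$ and $|I_a|\le m$. Suppose $\sum_{a:i\in I_a}\sup|Y_a|\le2^{-m-2}$ for every $i$. Then $\mathbb Ee^S\ne0$, and*
$$\big|\mathbb E[e^S\mid X_I]\big|\le2^{|I|}\,|\mathbb Ee^S|\quad\text{for every }I.$$

*Proof.* We induct on the number of variables. The case of no variables is trivial. Fix $i$ and write $S=S_0+S_1$, where $S_1$ collects the terms with $i\in I_a$. For $s\in[0,1]$, let
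$$Z_x(s):=\mathbb E[e^{S_0+sS_1}\mid X_i=x].$$
With $X_i$ frozen at $x$, the exponent satisfies the hypothesis in one variable fewer. Hence $Z_x(s)\neq0$. Conditioning each term of the derivative on $X_{I_a}$ gives
$$|Z_x'(s)|\le\sum_{a:i\in I_a}\sup|Y_a|\cdot2^m|Z_x(s)|\le\tfrac14|Z_x(s)|.$$
The value $Z:=Z_x(0)$ does not depend on $x$, and $|Z_x(1)/Z-1|\le e^{1/4}-1<1/3$. Averaging over $x$ gives $|\mathbb Ee^S|\ge\frac23|Z|>0$. Therefore $|Z_x(1)|\le\frac43|Z|\le2|\mathbb Ee^S|$. For $I\ni i$, the induction hypothesis now gives
$$|\mathbb E[e^S\mid X_I]|\le2^{|I|-1}|Z_{X_i}(1)|\le2^{|I|}|\mathbb Ee^S|.$$
Since $i$ was arbitrary, the proof is complete. ∎

Suppose now that $S$ is real, all $I_a$ are nonempty, and $\rho S$ satisfies the hypothesis of Lemma A.2 for some $\rho>0$. Then $\log\mathbb Ee^{zS}$ is analytic on $|z|\le\rho$. By the same conditioning, its derivative $\mathbb E[Se^{zS}]/\mathbb Ee^{zS}$ has modulus at most $2^m\sum_a\sup|Y_a|\le n/\rho$. Cauchy's estimate gives
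$$\log\mathbb Ee^{zS}=\sum_{k\ge1}\frac{\kappa_kz^k}{k!},\qquad\frac{|\kappa_k|}{k!}\le\frac n{\rho^k},\qquad |z|<\rho,\tag{6}$$
where $\kappa_k$ is the $k$th cumulant of $S$. Write
$$\psi_S(t):=e^{-\kappa_2t^2/2}\{1+\kappa_1\mathrm it+\kappa_3(\mathrm it)^3/6\}.$$

**Lemma A.3.** *Let $S/\sqrt n$ be a bounded balanced average with $\mathbb ES=O(n^{-1/2})$.*

*(a) We have $S=\widetilde O_p(\log^{1/2}n)$.*

*(b) If $\operatorname{Var}S\to1$, then for some $c_0>0$,*
$$\int_{|t|\le c_0\sqrt n}|\mathbb Ee^{\mathrm itS}-\psi_S(t)|\,\frac{dt}{|t|}=O(n^{-1}).$$

*Proof.* Here (6) holds with $\rho\asymp\sqrt n$. So $\kappa_2=O(1)$, $\kappa_3=O(n^{-1/2})$, and for $|z|\le\rho/2$,
$$\log\mathbb Ee^{zS}=\kappa_1z+\kappa_2z^2/2+\kappa_3z^3/6+O(|z|^4/n).\tag{7}$$
At $z=\pm\log^{1/2}n$ this is $O(\log n)$, and Markov's inequality gives (a).

At $z=\mathrm it$, write (7) as $-\kappa_2t^2/2+x+y$. Here $x=O(n^{-1/2})(|t|+|t|^3)$ collects the two odd terms, and $y=O(t^4/n)$. For small $c_0$, we have $|x|+|y|\le1+t^2/8$ on $|t|\le c_0\sqrt n$. Since
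$$|e^{x+y}-1-x|\le(|x|^2+|y|)e^{|x|+|y|},$$
the integrand in (b) is $O(n^{-1})(|t|+|t|^5)e^{-t^2/8}$. ∎

## Appendix B Proof of Theorem 2.1

We first take $h$ bounded. Boundedness is used only to invoke Lemma A.3, and Appendix C removes it.

Assumption 2 and the definition of $a_I$ give
$$w_i\asymp n^{-1/2},\qquad\sum_{I\ni i}w_I=2^{r-1}w_i,\qquad\max_{|I|\ge2}w_I=O(\epsilon_n),\qquad\sum_{|I|\ge2}w_I^2=O(n^{1-\alpha}).\tag{8}$$
For the third relation, the maximum is $O(n^{1/2-\alpha})$ when $\alpha<2$ and $O(n^{-3/2}\log n)$ when $\alpha=2$. It follows that $\sum_Iw_I=O(\sqrt n)$, $v=O(n^{1-\alpha})$ and $\eta,\lambda=O(n^{-1/2})$.

### B.1 The studentized statistic as a balanced average

Put
$$W_I:=w_Ig_{|I|}(X_I)/\xi_1,\qquad W:=\sum_IW_I,\qquad V:=(P_1-P_0)/\xi_1^2-1 .$$
Then $T_J=W(1+V)^{-1/2}$ and $\mathbb EW=\mathbb EV=0$.

By (8), $W/\sqrt n$ is balanced. Each $P_k$ is balanced, because for each $d$ an observation enters at most $2r$ of the $n$ products. Hence $V$ is balanced. By Lemma A.1(a), so is $T^*/\sqrt n$, where
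$$T^*:=W\big(1-\tfrac12V+\tfrac38V^2\big).$$
Apply Lemma A.3(a) to $W$ and $\sqrt nV$. With probability $1-O(n^{-1})$,
$$|T_J-T^*|\le C|W||V|^3\le C'n^{-3/2}\log^2n\le n^{-1}.\tag{9}$$

### B.2 Three cumulants

Orthogonality gives $\mathbb EW^2=1+v$. We claim that
$$\mathbb EW^3=\lambda+O(\epsilon_n),\qquad\mathbb E[WV]=\eta+O(\epsilon_n).\tag{10}$$

*First claim.* The expectation $\mathbb E[W_IW_{I'}W_K]$ vanishes unless each of the three sets lies in the union of the other two. The surviving triples with at least two singletons are $(\{i\},\{i\},\{i\})$ and the six orderings of $(\{i\},\{j\},\{i,j\})$. Together they contribute $\lambda$.

Every other surviving triple has two sets of size at least $2$, and the remaining set meets one of them. It can therefore be labelled so that $I'\cap I\neq\emptyset$, $K\subseteq I\cup I'$ and $|K|\ge2$. By (8), summing over $K$, then $I'$, then $I$ gives $O(\epsilon_n)\,O(n^{-1/2})\,O(n^{1/2})=O(\epsilon_n)$.

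*Second claim.* Write $V=\sum_IY_I$ as in (5). Since $\mathbb E[W_KY_I]=0$ unless $K\subseteq I$, the sets with $|K|\ge2$ contribute $O(\epsilon_n)\sum_I\|Y_I\|_2=O(\epsilon_n)$.

For the singletons, cyclic symmetry shows that $n\,\mathbb E[g_1(X_i)P_k]$ is the covariance of $\sum_jg_1(X_j)$ with any one product in $P_k$. For $P_0$, each of the $2r$ indices contributes $\mu\xi_1^2$. For $P_1$, the shared index contributes $\mathbb E[g_1(\mu+g_1)^2]=2\mu\xi_1^2+\nu_1$. Each of the other $2r-2$ indices contributes
$$\mathbb E\big[g_1(X_2)\{\mu+g_1(X_1)+g_1(X_2)+g_2(X_1,X_2)\}\{\mu+g_1(X_1)\}\big]=\mu\xi_1^2+\nu_2.$$
Thus $n\,\mathbb E[g_1(X_i)(P_1-P_0)]=\nu_1+2(r-1)\nu_2$, and the singletons contribute exactly $\eta$. This proves (10).

By Lemma A.1(b) and the moment–cumulant formula, $\|W\|_p=O(1)$ and $\|V\|_p=O(n^{-1/2})$ for every $p$, and
$$\mathbb E[W^2V]=O(n^{-1}),\qquad\mathbb E[W^3V]=3\,\mathbb EW^2\,\mathbb E[WV]+O(n^{-3/2})=3\eta+O(\epsilon_n).$$
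For $j\le3$ we have $\mathbb E(T^*)^j=\mathbb EW^j-\frac j2\mathbb E[W^jV]+O(n^{-1})$. The first three cumulants of $T^*$ are therefore
$$\kappa_1=-\eta/2+O(\epsilon_n),\qquad\kappa_2=1+v+O(n^{-1}),\qquad\kappa_3=\lambda-3\eta+O(\epsilon_n).\tag{11}$$

### B.3 Fourier inversion

Since $\Gamma=\eta/2-(\lambda-3\eta)H_2/6$, the Fourier–Stieltjes transform of $G^\circ$ is
$$\widehat G^\circ(t)=e^{-(1+v+\sigma^2)t^2/2}+e^{-t^2/2}\Big\{-\frac\eta2\,\mathrm it+\frac{\lambda-3\eta}6(\mathrm it)^3\Big\}.$$
By (11) and $n^{-1/2}(v+\sigma^2)=O(\epsilon_n)$, this differs from $e^{-\sigma^2t^2/2}\psi_{T^*}(t)$ by $O(\epsilon_n)(|t|+|t|^5)e^{-t^2/4}$. Lévy's inversion formula now gives
$$\sup_u|\mathbb P(T^*+\delta\le u)-G^\circ(u)|\le\frac1\pi\int_{\mathbb R}e^{-\sigma^2t^2/2}\,|\mathbb Ee^{\mathrm itT^*}-\psi_{T^*}(t)|\,\frac{dt}{|t|}+O(\epsilon_n).$$
The range $|t|\le c_0\sqrt n$ contributes $O(n^{-1})$ by Lemma A.3(b). With $C_0:=2/c_0^2$, the rest contributes at most
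$$C\int_{c_0\sqrt n}^\infty e^{-\sigma^2t^2/2}\,\frac{dt}t\le\frac{Ce^{-c_0^2n\sigma^2/2}}{c_0^2n\sigma^2}=O(n^{-1}).$$
As $G^\circ$ has a uniformly bounded derivative, (9) lets us replace $T^*$ by $T_J$. This proves $\|F-G^\circ\|_\infty=O(\epsilon_n)$.

### B.4 The series form

The function $\Phi(u/\sqrt{1+x})$ solves the heat equation $\partial_x=\frac12\partial_u^2$. Taylor's formula in $x\ge0$ therefore gives, uniformly in $u$,
$$\Phi\Big(\frac u{\sqrt{1+x}}\Big)=\Phi(u)-\phi(u)\sum_{\ell=1}^L\frac{x^\ell}{2^\ell\ell!}H_{2\ell-1}(u)+O(x^{L+1}).$$
Take $x=v+\sigma^2$. For $\ell\ge2$ we have $x^\ell=v^\ell+O(\epsilon_n)$, because $\sigma^2x=O(\epsilon_n)$. By the choice of $L$, $v^{L+1}=O(n^{-\alpha/2})$.

Finally, $v_1=v$. For $\ell\ge2$, the difference $v^\ell-v_\ell$ is a sum over tuples in which two sets meet. By (8), $\sum_{K\ni i}\operatorname{Var}W_K=O(n^{-1})$, so
$$0\le v^\ell-v_\ell\le\binom\ell2v^{\ell-2}\sum_{|I|\ge2}\operatorname{Var}W_I\sum_{K\cap I\neq\emptyset}\operatorname{Var}W_K=O(n^{-1}).\tag{12}$$
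Hence $\|G^\circ-G\|_\infty=O(n^{-\alpha/2})$, which proves the first bound in (3).

### B.5 The empirical expansions

The statistics $U_J,P_0,\ldots,P_r$ and the two averages in (2) are balanced. By Lemma A.3(a), each is within $\widetilde O_p(n^{-1/2}\log^{1/2}n)$ of its mean. Conditioning on the shared observations shows that the averages in (2) have means
$$\mu^3+3\mu\xi_1^2+\nu_1\qquad\text{and}\qquad\mu^3+2\mu\xi_1^2+\nu_2.$$
Together with (1), this shows that $\tilde\xi_k^2$, $\tilde\nu_1$ and $\tilde\nu_2$ all have error $\widetilde O_p(n^{-1/2}\log^{1/2}n)$.

By (8), $\eta$ and $\lambda$ are linear in the ratios $\nu_j/\xi_1^3$, with coefficients $O(n^{-1/2})$. Likewise, $v$ and $v_\ell$ are polynomials in the ratios $\xi_k^2/\xi_1^2$, with coefficients $O(n^{1-\alpha})$. So both $\|\widetilde G-G\|_\infty$ and $\|\widetilde G^\circ-G^\circ\|_\infty$ are $\widetilde O_p(\epsilon_n\log^{1/2}n)$. This proves the two remaining bounds. ∎

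## Appendix C Unbounded kernels

The following lemma supplies everything that Appendix B took from Lemma A.3.

**Lemma C.1.** *Lemma A.3(a) holds without boundedness. Under Assumption 3, Lemma A.3(b) holds for $S=T^*$.*

*Proof.* Set $\gamma:=(\alpha-1)/16$.

*Truncation.* Write $S=\sqrt n\sum_IY_I$ as in (5), and let $p:=2(m+15)/\gamma$. Obtain $S'$ by replacing each $Y_I$ with $Y_I\mathbf 1\{|Y_I|\le n^{\gamma/2}\|Y_I\|_p\}$. There are at most $n^m$ sets, so $\mathbb P(S'\ne S)\le n^{-15}$ by Markov's inequality. Since $\|S-S'\|_6=O(\sqrt n)$, Hölder's inequality gives $\|S-S'\|_3=O(n^{-2})$.

The average $S'/\sqrt n$ is balanced, and (6) holds for $S'$ with $\rho\asymp n^{(1-\gamma)/2}$. Let $|z|\le n^{1/2-\gamma}$. The terms of (6) with $4\le k\le7$ are $O(|z|^4/n)$ by Lemma A.1(b). Those with $k\ge8$ sum to $O(n|z|^8/\rho^8)=O(|z|^4/n)$. So $S'$ satisfies (7) on this disc.

The proof of Lemma A.3 now gives (a) for $S'$, and also (b) with the integral restricted to $|t|\le n^{1/2-\gamma}$. Both conclusions pass to $S$. Indeed, the two characteristic functions differ by $O(|t|n^{-2})$, and the first three cumulants differ by $O(n^{-2})$.

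*The remaining frequencies.* Choose $c_0\le1$ so small that $|\mathbb Ee^{\mathrm itW_i}|\le e^{-ct^2/n}$ for some $c>0$, all $i$ and all $|t|\le c_0\sqrt n$. This is possible by Taylor's formula and (8). It remains to show that
$$\mathbb Ee^{\mathrm itT^*}=O(n^{-2})\qquad\text{for }n^{1/2-\gamma}\le|t|\le c_0\sqrt n,\tag{13}$$
since $\psi_{T^*}$ clearly obeys the same bound there. Put
$$b:=\lceil n^{3\gamma}\rceil,\qquad q:=\lceil2/\gamma\rceil,\qquad Q:=T^*-\sum_iW_i,\qquad R:=Q-\mathbb E[Q\mid X_{[b+1:n]}].$$

We bound $\|R\|_q$ by splitting $Q$ into $T^*-W$ and $\sum_{|I|\ge2}W_I$. By (5), resampling $X_{[1:b]}$ changes $W$ by $O(b/\sqrt n)$ and $V$ by $O(b/n)$ in every $L^p$. By the Hölder and Jensen inequalities, the first part contributes $O(b/n)$.

The second part contributes $\sum_{i\le b}\sum_{j>i}d_{ij}$, where $d_{ij}$ is the sum of the $W_I$ with $\min I=i$ and $\max I=j$. For fixed $i$, these are martingale differences in $j$. Also $\|d_{ij}\|_q=O(w_{ij})$, because $\sum_{I\supseteq\{i,j\}}w_I=2^{r-2}w_{ij}$. Burkholder's (1973) inequality, combined with Minkowski's, states that $\|\sum_jd_j\|_q^2\le C_q\sum_j\|d_j\|_q^2$ for martingale differences and $q\ge2$. By (8), $\sum_jw_{ij}^2=O(\epsilon_nn^{-1/2})$. Since $\sqrt n\,\epsilon_n\le2n^{-8\gamma}$, we obtain
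$$\sqrt n\,\|R\|_q=O\big(b(\sqrt n\,\epsilon_n)^{1/2}\big)=O(n^{-\gamma}).$$

Taylor's formula for $e^{\mathrm itR}$ therefore yields
$$\mathbb Ee^{\mathrm itT^*}=\sum_{j<q}\frac{(\mathrm it)^j}{j!}\,\mathbb E\big[R^je^{\mathrm it(T^*-R)}\big]+O(n^{-2}).$$
Conditional expectation preserves (5), so $(R/\sqrt n)^j$ is a balanced average, say $\sum_IY_I$. The variables $X_1,\ldots,X_b$ enter $T^*-R$ only through $W_1+\cdots+W_b$. By independence,
$$\big|\mathbb E[Y_Ie^{\mathrm it(T^*-R)}]\big|\le\|Y_I\|_1\prod_{i\le b,\ i\notin I}|\mathbb Ee^{\mathrm itW_i}|\le C\|Y_I\|_1e^{-cn^\gamma}.$$
Thus the $j$th Taylor term is $O(n^je^{-cn^\gamma})$. This proves (13), and with it Theorem 2.1 under Assumption 3. ∎

## References

Barvinok, A. (2024). On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

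Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14, 1463–1484.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Callaert, H. and Janssen, P. (1978). The Berry–Esseen theorem for U-statistics. *Ann. Statist.* 6, 417–421.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2013). Mod-φ convergence I: Normality zones and precise deviations. arXiv:1304.2934.

Isaev, M. (2025). A tail bound for cumulant series for complex functions of independent random variables. arXiv:2508.16952.

Janisch, M. and Lehéricy, T. (2022). Berry–Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16, 305–312.

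Miglioli, C. and Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755.

Shao, M., Xia, D. and Zhang, Y. (2023). U-statistic reduction: Higher-order accurate risk control and statistical-computational trade-off, with application to network method-of-moments. arXiv:2306.03793. Journal version: *J. Amer. Statist. Assoc.* (2025), doi:10.1080/01621459.2024.2448029.
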